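# Distributed Primal Decomposition over Random Balanced Digraphs: A Polylogarithmic Threshold in the Number of Coupling Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how much of the convergence rate of Distributed Primal Decomposition survives when links are directed. We consider convex problems with normalized data and $S$ coupling constraints. Links are i.i.d. and budget preserving, and their mean is a strongly connected, weight-balanced digraph. The answer depends on how $S$ compares with the logarithm of the horizon $T$. If $S$ is fixed, or at most a small power of $\log T$, a constant step-size tuned to $T$ gives last-iterate error at most $T^{-1/2+o(1)}$ with high probability. Conversely, take any fixed such digraph with nonsymmetric Laplacian, and any prescribed nonincreasing step-sizes in $[0,1]$. We construct a piecewise linear instance with $O(\log^6T)$ constraints on which the first $T$ iterates, and all their averages, have error at least $T^{-\beta-o(1)}$. The exponent $\beta<1/2$ is explicit and equals $1/N$ on the directed ring of $N$ agents. It is attained whenever $S\le T^{o(1)}$.**

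## I. Introduction

In constraint-coupled optimization, agents with private costs share $S$ resources. Distributed Primal Decomposition gives each agent an allocation and moves resources toward the neighbors that price them more highly. Camisa, Farina, Notarnicola and Notarstefano [1] prove almost sure convergence over random undirected graphs, without averaging, and point to more general networks as a next step. Their update still conserves resources on a weight-balanced digraph. Their analysis, however, factors the Laplacian through the incidence matrix, which requires symmetry.

The algorithm originates in [3]. The journal version [2] of [1] allows nonuniform edge probabilities and proves sublinear rates, again for undirected graphs. The closest work on digraphs is by Cherukuri and Cortés [4], who prove asymptotic convergence of a continuous-time Laplacian nonsmooth gradient flow for one resource. Saddle-point flows, by contrast, can fail on balanced digraphs [5]. Kim and Ahn [6] treat time-varying digraphs with a different, augmented Lagrangian method and strongly convex costs. We know of no published rate or lower bound for the update of [1] on digraphs with general convex costs.

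We show that the effect of direction is governed by the number of coupling constraints. Let $\phi$ be the largest phase of the mean Laplacian [7], and let $\beta=1/2-\phi/\pi$. For normalized data, any $0<b<\beta$ and a constant step-size tuned to $T$, the last iterate has error at most
$$(S\log T)^{O(S^{1/b})}\,T^{-1/2}$$
with high probability. Thus direction costs only logarithms when $S$ is fixed. Exponential growth in a power of $S$ is nevertheless unavoidable. On every fixed nonsymmetric balanced digraph, $O(\log^6T)$ constraints already force the exponent $\beta$ for all prescribed nonincreasing step-sizes in $[0,1]$. This lower bound concerns the algorithm of [1], not all distributed methods, and its instance depends on $T$ and on the step-sizes.

Several tools have precedents. Combining subgradient inequalities with monotone weights is the idea behind Zames–Falb multipliers [8] and last-iterate analyses [9]. Counting directions in finite dimension is familiar from self-contracted curves [10], [11]. The hard costs are maxima of affine functions, as in [12], and their dimension is reduced by random sampling, as in Maurey's empirical method.

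Section II fixes the set-up, and Section III states the model and the results. Section IV proves the upper bounds, and Section V constructs the example.

## II. Optimization Set-up and Preliminaries

### A. Constraint-Coupled Problems

A network of $N\ge2$ agents must solve
$$\min\ \sum_{i=1}^N f_i(\mathbf x_i)\quad\text{subj. to}\quad\sum_{i=1}^N\mathbf g_i(\mathbf x_i)\le\mathbf 0,\quad \mathbf x_i\in X_i,\tag{1}$$
where $\mathbf g_i$ takes values in $\mathbb R^S$.

*Assumption 2.1:* The sets $X_i$ are nonempty, compact and convex. The functions $f_i$ and the components of $\mathbf g_i$ are convex and real valued. Some point of $X_1\times\dots\times X_N$ satisfies the coupling constraints strictly. □

Let $f^\star$ be the optimal cost and $\boldsymbol\mu^\star$ a multiplier of the coupling constraints.

### B. The Master Problem

Given an allocation $\mathbf y_i$ and a penalty $M>\|\boldsymbol\mu^\star\|_1$, agent $i$ solves
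$$p_i(\mathbf y_i)=\min\{f_i(\mathbf x_i)+M\rho_i:\ \mathbf g_i(\mathbf x_i)\le\mathbf y_i+\rho_i\mathbf 1,\ \rho_i\ge0,\ \mathbf x_i\in X_i\}.\tag{2}$$
The function $p_i$ is convex. The multipliers $\boldsymbol\mu_i$ of the allocation constraint are the elements of $-\partial p_i(\mathbf y_i)$, and they satisfy $\|\boldsymbol\mu_i\|_1\le M$ [13]. On the subspace $\mathcal H=\{\mathbf y:\sum_i\mathbf y_i=\mathbf 0\}$, the *error*
$$F(\mathbf y)=\sum_ip_i(\mathbf y_i)-f^\star$$
has minimum zero [1, Lemmas 2.3 and 2.4]. It also controls infeasibility, since duality gives $(M-\|\boldsymbol\mu^\star\|_1)\sum_i\rho_i\le F(\mathbf y)$ at the solutions of (2).

We call an instance *normalized* if it satisfies Assumption 2.1, $M=1>\|\boldsymbol\mu^\star\|_1$, and $|f_i|\le1$, $\|\mathbf g_i\|_\infty\le1$ on $X_i$. Rescaling costs and constraints brings every instance to this form.

*Lemma 2.2:* For a normalized instance, $F$ is $\sqrt N$-Lipschitz, $F(\mathbf 0)\le3N$, and $\|\mathbf y\|_\infty\le F(\mathbf y)+3N$ on $\mathcal H$. □

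*Proof:* The first two claims follow from $\|\boldsymbol\mu_i\|_1\le1$, $p_i(\mathbf 0)\le2$ and $|f^\star|\le N$. The solutions of (2) satisfy $\sum_i\rho_i\le F(\mathbf y)+2N$ and $\mathbf y_i\ge-(1+\rho_i)\mathbf 1$. The identity $\mathbf y_i=-\sum_{j\ne i}\mathbf y_j$ then bounds $\mathbf y_i$ from above. ■

## III. Primal Decomposition over Digraphs

### A. Random Directed Communication Model

*Assumption 3.1:* The matrices $L^t\in\mathbb R^{N\times N}$ are i.i.d., bounded, and satisfy $\mathbf 1^\top L^t=\mathbf 0^\top$. Their mean $L$ is the Laplacian of a strongly connected, weight-balanced digraph. □

This covers the model of [1], fixed balanced digraphs, and random balanced subgraphs with strongly connected mean. Define
$$\phi=\max\{|\arg v^*Lv|:\ 0\ne v\in\mathbb C^N,\ \mathbf 1^\top v=0\},\qquad\beta=\frac12-\frac\phi\pi .$$
Since $L+L^\top$ is the Laplacian of a connected undirected graph, $\phi<\pi/2$. Moreover, $\phi=0$ exactly when $L=L^\top$. The directed ring has a normal Laplacian with eigenvalues $1-e^{2\pi\mathrm ik/N}$, so there $\beta=1/N$.

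### B. Algorithm and Main Results

Starting from $\mathbf y^0=\mathbf 0$, each agent computes a primal-dual solution $((\mathbf x_i^t,\rho_i^t),\boldsymbol\mu_i^t)$ of (2) at $\mathbf y_i^t$. The allocations then follow
$$\mathbf y^{t+1}=\mathbf y^t+\alpha^t(L^t\otimes I)\boldsymbol\mu^t.\tag{3}$$
This is the Laplacian form of the algorithm in [1, Remark 3.2]. The choice of $\boldsymbol\mu^t$ may depend on the past, but not on $L^t$ or later links.

*Theorem 3.2:* Let Assumption 3.1 hold and fix $0<b<\beta$. There are $C$ and $T_0$, depending only on $b$ and the link model, with the following property. For every normalized instance and every $T\ge T_0$, each of the following holds with probability at least $1-T^{-2}$.

(i) With $\alpha^t\equiv T^{-1/2}$, we have $F(\mathbf y^T)\le(S\log T)^{CS^{1/b}}\,T^{-1/2}$.

(ii) With $\alpha^t\equiv T^{b-1}$, we have $F(\mathbf y^T)\le CS\,T^{-b}\log^3T$. □

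*Theorem 3.3:* Let $L^t\equiv L$ satisfy Assumption 3.1, with $L\ne L^\top$. There are $c,C,T_0>0$, depending only on $L$, with the following property. Let $T\ge T_0$, and let $\alpha^0,\dots,\alpha^{T-1}\in[0,T^\beta]$ be either nonincreasing or all at least $T^{-2}$. Then there is a normalized instance with piecewise affine costs, box sets $X_i$ and $S\le C\log^6T$ linear coupling constraints such that, for every choice of multipliers,
$$F(\bar{\mathbf y})\ge\frac{c\,T^{-\beta}}{\log^8T}\qquad\text{for all }\bar{\mathbf y}\in\operatorname{conv}\{\mathbf y^0,\dots,\mathbf y^T\}.\qquad\square$$

Averaging the primal iterates does not help either. An average of the pairs $(\mathbf x_i^t,\rho_i^t)$ is feasible for (2) at the averaged allocation, so its penalized cost obeys the same bound.

For a fixed digraph, let $\mathcal E(T,S)$ be the worst-case value of $F(\mathbf y^T)$ over normalized instances with at most $S$ constraints, minimized over nonincreasing step-sizes in $[0,1]$. The two theorems give the threshold.

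*Corollary 3.4:* In the setting of Theorem 3.3, as $T\to\infty$:

(i) $\mathcal E(T,S)\le T^{-1/2+o(1)}$ if $S\le(\log T)^a$ for a fixed $a<\beta$;

(ii) $\mathcal E(T,S)=T^{-\beta+o(1)}$ if $C\log^6T\le S\le T^{o(1)}$. □

Taking $\log T$ of order $S^{1/6}$ shows that any bound $\mathcal E(T,S)\le(S\log T)^{\psi(S)}T^{-1/2}$, valid for all $T\ge T_0$, needs $\psi(S)\ge cS^{1/6}/\log S$ for large $S$. Hence the form of Theorem 3.2(i) is necessary, up to the power of $S$.

## IV. Algorithm Analysis

Write $\ell=\log T$ and $\gamma=1-2b\in(2\phi/\pi,1)$. Positive constants $c,C$ may change between lines and depend only on $b$ and the link model. We take $T$ large in terms of them. Complex inner products are conjugate linear in the first argument.

Let $A$ be the restriction of $L\otimes I$ to $\mathcal H$, and let $n=\dim\mathcal H\le NS$. On the complexification of $\mathcal H$,
$$\operatorname{Re}\langle u,Au\rangle\ge c\|u\|^2,\qquad|\arg\langle u,Au\rangle|\le\phi.\tag{4}$$

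The plan is to show that a long failure to descend creates nested time windows whose displacements are pairwise almost obtuse with respect to $A$. Only polynomially many such directions fit in $\mathcal H$.

### A. Two Consequences of the Sector Condition

Let $(1-z)^{\gamma-1}=\sum_{k\ge0}r_kz^k$. Then $r_0=1$, the $r_k$ decrease, and $c\le(k+1)^\gamma r_k\le C$. For sequences $u_1,\dots,u_K$ and $v_1,\dots,v_K$ in $\mathcal H$, put $\hat u=\sum_ku_kz^k$ with $z=e^{-\mathrm i\omega}$, and define
$$\mathcal B(u,v)=\sum_{j\le k}r_{k-j}\langle u_k,v_j\rangle,\qquad\|u\|_\gamma^2=\int_{-\pi}^\pi|1-z|^{\gamma-1}\|\hat u\|^2\frac{d\omega}{2\pi}.$$

*Lemma 4.1:* (i) $\mathcal B(u,Au)\ge c\|u\|_\gamma^2$ and $|\mathcal B(u,v)|\le\|u\|_\gamma\|v\|_\gamma$.

(ii) $\|\sum_ku_k\|^2\le CK^\gamma\|u\|_\gamma^2$.

(iii) If, for all $j$, every sum of $j$ consecutive terms of $v$ has squared norm at most $\sigma j$, then $\|v\|_\gamma^2\le C\sigma K$. □

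*Proof:* We have $\mathcal B(u,v)=\int(1-z)^{\gamma-1}\langle\hat u,\hat v\rangle\,d\omega/2\pi$. The argument of $(1-z)^{\gamma-1}$ is at most $(1-\gamma)\pi/2<\pi/2-\phi$ in modulus. So (4) and Cauchy–Schwarz give (i).

For (ii), write $\sum_ku_k=\int\hat u\sum_{k=1}^K\bar z^k\,d\omega/2\pi$. Apply Cauchy–Schwarz and $\int\min(K,|\omega|^{-1})^2|\omega|^{1-\gamma}d\omega\le CK^\gamma$.

For (iii), let $\mathcal F_m=|\sum_{k=0}^{m-1}z^k|^2/m$. Since $\mathcal F_1=1$ and $\mathcal F_m\ge cm$ for $|\omega|\le1/m$, we have $|1-z|^{\gamma-1}\le C\sum_{j\ge0}2^{-j\gamma}\mathcal F_{2^j}$. Parseval's identity gives
$$\int\mathcal F_m\|\hat v\|^2\frac{d\omega}{2\pi}\le\frac{(K+m)\,\sigma\min(K,m)}m\le2\sigma K.$$
Summing over $m=2^j$ proves the claim. ■

*Lemma 4.2:* If unit vectors $u_1,\dots,u_H\in\mathcal H$ satisfy $\langle u_k,Au_j\rangle\le1/H$ for all $j<k$, then $H\le Cn^{1/b}$. □

*Proof:* Assume $H>n$ and let $a_{kj}=\langle u_k,Au_j\rangle$. From $\mathcal B(u,Au)\ge0$ we get
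$$\sum_{j<k}r_{k-j}(1/H-a_{kj})\le CH.$$
The summands are nonnegative, so $\sum_{j<k}|a_{kj}|\le CH^{1+\gamma}$. By averaging, some set of $n+1$ indices has $\sum_{j<k}|a_{kj}|\le\eta:=Cn^2H^{\gamma-1}$, where the sum is restricted to that set.

These $n+1$ vectors have a linear dependence whose largest coefficient in modulus equals $1$, say at index $k$. Write it as $P+u_k+Q=0$, where $P$ collects the earlier indices and $Q$ the later ones. Then
$$c\|P\|^2\le-\langle u_k+Q,AP\rangle\le\eta,\qquad c\|Q\|^2\le-\langle Q,A(P+u_k)\rangle\le\eta .$$
Since $\|P\|+\|Q\|\ge1$, we obtain $\eta\ge c$. Thus $H^{2b}\le Cn^2$. ■

### B. Descent over Time Windows

Fix a constant step-size $\alpha\in(0,1]$. Let $\theta(t)$ be the piecewise linear interpolation of $\mathbf y^t/\alpha$. Set $h(w)=F(\alpha w)/\alpha$ and $\Phi(t)=h(\theta(t))$.

Let $d(t)$ be the orthogonal projection of $-\boldsymbol\mu^{\lfloor t\rfloor}$ onto $\mathcal H$. It is a subgradient of $h$ at $\theta(\lfloor t\rfloor)$, and $\|d\|,\|\dot\theta\|\le C$. Hence
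$$\Phi(t)-h(w)\le\langle d(t),\theta(t)-w\rangle+C\qquad\text{for all }w\in\mathcal H.\tag{5}$$

A *window* is an interval $J=[J^-,J^+]\subseteq[0,T]$. Define its displacement, integrated subgradient, energy and descent by
$$\Delta(J)=\theta(J^+)-\theta(J^-),\quad G(J)=\int_Jd(t)\,dt,\quad E(J)=\frac{\|\Delta(J)\|^2}{|J|},\quad D(J)=\Phi(J^-)-\Phi(J^+).$$

For integer $t$, the vectors $\theta(t+1)-\theta(t)+Ad(t)=((L^t-L)\otimes I)\boldsymbol\mu^t$ are bounded martingale differences. A sum of $k$ Hilbert-space martingale differences of norm at most $\sigma$ has norm at least $x$ with probability at most $2e^{-x^2/(2k\sigma^2)}$ [14, Theorem 3.5]. A union bound over integer endpoints shows that, with probability at least $1-T^{-2}$,
$$\|\Delta(J)+AG(J)\|^2\le C\ell|J|\qquad\text{for every window }J.\tag{6}$$
We work on this event, and the rest of the argument is deterministic. In particular,
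$$cE(J)-C\ell\le\|G(J)\|^2/|J|\le C(E(J)+\ell).$$

For a constant $\kappa\in(0,1]$ chosen below, define the *deficit* of a window and its maximum:
$$R(J)=\kappa E(J)-D(J),\qquad U(I)=\max_{J\subseteq I}R(J).$$
The deficit is continuous, equals zero on degenerate windows, and satisfies $R(J)\le C|J|$. By Cauchy–Schwarz it is subadditive over partitions. Note that $\Phi$ rises by at most $U(I)$ between any two times in $I$. Until $\kappa$ is fixed, constants do not depend on it.

Let $E_j(J)$ be the mean of $E$ over the $2^j$ equal parts of $J$, and let $j_0=\lceil\log_2T\rceil$.

*Lemma 4.3:* For $w\in\{\theta(J^-),\theta(J^+)\}$,
$$\frac1{|J|}\Big|\int_J\langle d,\theta-w\rangle\,dt\Big|\le C\Big(\ell^2+\sum_{j=0}^{j_0}E_j(J)\Big).$$
If $U(J)\le V$ and $V\ge\ell$, the right side is at most $(C/\kappa)(\ell V+D(J))$. □

*Proof:* Let $Q(J)$ be the integral for $w=\theta(J^-)$. For the two halves of $J$,
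$$Q(J)=Q(J_1)+Q(J_2)+\langle G(J_2),\Delta(J_1)\rangle.$$
Iterate this $j_0$ times. The cross terms at depth $j$ total at most $C|J|(E_j(J)+\ell)$ in modulus. The final pieces $J'$ have length at most one, so $|Q(J')|\le C|J'|$. Changing $w$ to the other endpoint subtracts $\langle G(J),\Delta(J)\rangle$, which the term $j=0$ covers.

The last claim follows from $\kappa E_j(J)\le V+2^{-j}D(J)$ and $D(J)\ge-V$. ■

*Lemma 4.4:* The constant $\kappa$ can be chosen so that the following hold for all $V\ge\ell$.

(i) If $U(J)\le V$ and $R(J)\ge0$, then the oscillation of $\Phi$ on $J$ and the energy of every subwindow are at most $C\ell V$.

(ii) If every subwindow of $I$ of length at most $m$ has deficit at most $V$, then $R(J)\le C\ell V(|J|/m)^\gamma$ for all $J\subseteq I$ with $|J|\ge m$. □

*Proof:* Split a window $J$ into $K$ equal blocks $J_k=[t_{k-1},t_k]$ of length $\lambda$, and suppose that $U(J_k)\le V$ for all $k$. Write $\Phi_k=\Phi(t_k)$, $u_k=G(J_k)$ and $v_k=\Delta(J_k)+Au_k$.

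Integrate (5) over $J_k$ with $w=\theta(t_j)$. Since $\Phi\ge\Phi_k-V$ on $J_k$, Lemma 4.3 gives
$$\lambda(\Phi_k-\Phi_j)\le\langle u_k,\theta(t_k)-\theta(t_j)\rangle+(C\lambda/\kappa)(\ell V+D(J_k)).$$
Average these inequalities with weight $r_{k-1}$ for $j=0$ and weight $r_{k-1-j}-r_{k-j}$ for $0<j<k$. The weights are nonnegative and sum to one. Summing over $k$ then yields
$$\lambda\sum_{k=1}^Kr_{K-k}(\Phi_k-\Phi_0)\le-\mathcal B(u,Au)+\mathcal B(u,v)+(C\lambda/\kappa)(K\ell V+D(J)).$$
By Lemma 4.1 and (6), the first two terms on the right total at most
$$-c\|u\|_\gamma^2+C\|v\|_\gamma^2\le-cK^{-\gamma}\|\Delta(J)\|^2+C\ell\lambda K.$$
Let $\pi_k$ be the probability weights proportional to $r_{K-k}$. Dividing by $\lambda\sum_kr_{K-k}$, which has order $\lambda K^{1-\gamma}$, gives
$$\sum_k\pi_k\Phi_k-\Phi_0+c_0E(J)\le(C/\kappa)\big(K^\gamma\ell V+K^{\gamma-1}D(J)_+\big).$$

Fix $\kappa=\min(1,c_0/4)$, and fix an integer $K_0$ with $(C/\kappa)K_0^{\gamma-1}\le1$. For $K\ge K_0$ we obtain $4\kappa E(J)-D(J)\le Y+D(J)_+$, where
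$$Y=CK^\gamma\ell V+\sum_k\pi_k(\Phi_K-\Phi_k)_+.$$
For either sign of $D(J)$, this implies
$$R(J)+\kappa E(J)\le Y.\tag{7}$$

For (i), take $K=K_0$. Then $D(J)\le\kappa E(J)\le C\ell V$. Every subwindow $J'$ satisfies $-V\le D(J')\le D(J)+2V$ and $\kappa E(J')\le V+D(J')$, which proves (i).

For (ii), it suffices to treat a window $J\subseteq I$ that maximizes $R(J)/|J|^\gamma$ subject to $|J|\ge m$. We may assume $R(J)>0$. Put $K=\lceil|J|/m\rceil$. If $K<K_0$, subadditivity suffices. Otherwise, maximality gives
$$\Phi_K-\Phi_k\le V+R(J)(1-k/K)^\gamma.$$
Because $\pi_k$ increases in $k$, we have $\sum_k\pi_k(1-k/K)^\gamma\le1/(1+\gamma)$. Now (7) gives $R(J)\le CK^\gamma\ell V+R(J)/(1+\gamma)$, as required. ■

### C. Bounding the Deficit through the Dimension

The next lemma locates a large displacement that is soon followed by a large deficit. Let $q$ be the least power of two above $C_1\ell^3$, with $C_1$ a large constant.

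*Lemma 4.5:* If $U(I)\ge3q$, there are $V\ge U(I)/3$ and times $t_1<t_2<t_3$ in $I$ such that
$$\big(\operatorname{diam}\theta([t_1,t_2])\big)^2\ge\frac{V(t_3-t_1)}{q^2},\qquad R([t_2,t_3])\ge\frac Vq.\tag{8}$$
Moreover, $U([t_1,t_3])\le V$, and $\Phi$ oscillates by at most $C\ell V$ on $[t_1,t_3]$. □

*Proof:* Let $\delta=1/\ell$. Choose $J_*\subseteq I$ maximizing $R(J)/|J|^\delta$, and set $V=R(J_*)$. The maximum is at least $U(I)/e$. Since $R(J)\le C|J|$, it is attained and $|J_*|\ge1$. Hence $V\ge U(I)/3\ge q$, and
$$R(J)\le V(|J|/|J_*|)^\delta\qquad\text{for all }J\subseteq J_*.\tag{9}$$
By Lemma 4.4(i), the oscillation of $\Phi$ and all energies within $J_*$ are at most $C\ell V$. It remains to find a triple in $J_*$ satisfying (8). Suppose that none exists.

By continuity, choose $\tau$ inside $J_*$ with $R([\tau,J_*^+])=V/q$, and let $J=[J_*^-,\tau]$. Subadditivity gives
$$R(J)\ge(1-1/q)V,\tag{10}$$
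so (9) forces $|J|\ge|J_*|/2$. The triple $(J_*^-,\tau,J_*^+)$ violates (8), so $(\operatorname{diam}\theta(J))^2\le2V|J|/q^2$. Therefore $E_j(J)\le2V/q$ whenever $2^j\le q$.

If $2^j>q$, collect the $2^j$ equal parts of $J$ into groups of $q$ consecutive parts. In one group, consider the first part with energy at least $V/q$, if there is one. We bound the energies in three classes.

- The earlier parts have total energy at most $V$.
- The part itself has energy at most $C\ell V$.
- Each later part has deficit below $V/q$. Otherwise its endpoints, with $t_1$ the left end of the distinguished part, would satisfy (8). Their descents telescope, so their total energy is at most $(V+C\ell V)/\kappa$.

Hence $E_j(J)\le C\ell V/q$ for every $j$.

Let $\bar\Phi$ be the mean of $\Phi$ over $J$. By (5) and Lemma 4.3, $\bar\Phi-\Phi(J^-)\le C\ell^2V/q$. By (9), $\Phi(\tau)-\bar\Phi\le V/(1+\delta)$. Together with $E(J)\le2V/q$, these give
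$$R(J)\le V/(1+\delta)+C\ell^2V/q.$$
For large $C_1$ this contradicts (10). ■

*Proposition 4.6:* We have $U([0,T])\le(S\ell)^{CS^{1/b}}$. □

*Proof:* Choose an integer $H\le CS^{1/b}$ that exceeds the bound of Lemma 4.2. Let $\Gamma=(Hq)^{10/(1-\gamma)}$. It suffices to refute $U([0,T])\ge3\Gamma^{H+2}$, so assume this inequality.

Set $I_0=[0,T]$. For $k=1,\dots,H$, apply Lemma 4.5 to $I_{k-1}$. It gives a level $V_k$ and a window $W_k=[t_{k,1},t_{k,3}]$ with intermediate time $t_{k,2}$. By Lemma 4.4(ii) with $m=|W_k|/\Gamma$, there is a window $I_k\subseteq[t_{k,2},t_{k,3}]$ with
$$|I_k|\le\frac{|W_k|}\Gamma,\qquad U(I_k)\ge\frac{cV_k}{q\ell\,\Gamma^\gamma}\ge\frac{3(Hq)^8V_k}\Gamma.$$
Inductively $V_k\ge\Gamma^{H+3-k}\ge\Gamma^3$, so both lemmas apply at every stage. Furthermore,
$$V_k/|W_k|\ge(Hq)^8\,V_j/|W_j|\qquad\text{for }j<k.\tag{11}$$

Fix $t_*\in I_H$. By (8), there is $\tau_k\in[t_{k,1},t_{k,2}]$ with
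$$\|\theta(\tau_k)-\theta(t_*)\|\ge\sqrt{V_k|W_k|}/(2q).$$
Put $u_k=G([\tau_k,t_*])$. By (6), $Au_k$ differs from $\theta(\tau_k)-\theta(t_*)$ by at most $C\sqrt{\ell|W_k|}$. Since $V_k\ge\Gamma^3$, it follows that $\|u_k\|\ge c\sqrt{V_k|W_k|}/q$.

For $j<k$, integrate (5) over $[\tau_k,t_*]\subseteq W_k\subseteq W_j$ with $w=\theta(\tau_j)$. Lemma 4.3 and the bounds on $W_j$ give
$$\langle u_k,\theta(\tau_j)-\theta(t_*)\rangle\le\int_{\tau_k}^{t_*}\big[\Phi(\tau_j)-\Phi(t)+C+\langle d(t),\theta(t)-\theta(t_*)\rangle\big]dt\le C\ell V_j|W_k|.$$
Using (11), we conclude that
$$\frac{\langle u_k,Au_j\rangle}{\|u_k\|\|u_j\|}\le C\ell q^2\sqrt{\frac{V_j|W_k|}{V_k|W_j|}}+Cq\sqrt{\frac\ell{V_j}}\le\frac1H.$$
This contradicts Lemma 4.2. ■

### D. Proof of Theorem 3.2

Let $V=\max(\ell,U([0,T]))$. We claim that
$$F(\mathbf y^T)\le C\ell\big(\alpha V+S/(\alpha T)\big).\tag{12}$$
For all $t$ we have $\alpha\Phi(t)\le3N+\alpha V$, which proves (12) when $\alpha V\ge1$. Otherwise, Lemma 2.2 gives $\|\theta(t)-\theta^\star\|^2\le CS/\alpha^2$, where $\theta^\star$ minimizes $h$.

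Integrate (5) over a window $J$ with $w=\theta^\star$, and split $\theta(t)-\theta^\star$ at $\theta(J^-)$. Use Lemma 4.3, the bound $\|G(J)\|^2\le C|J|(\ell V+D(J))$, and $\Phi(J^+)\le\Phi(t)+V$ for $t\in J$. The result is
$$\Phi(J^+)\le C_2D(J)+Y,\qquad Y=C\big(\ell V+S/(\alpha^2|J|)\big).$$
Equivalently,
$$\Phi(J^+)-Y\le\frac{C_2}{1+C_2}\big(\Phi(J^-)-Y\big).$$
Applying this to $\lceil C\ell\rceil$ equal windows that partition $[0,T]$ gives $\Phi(T)\le\Phi(0)/T+Y$. Multiplying by $\alpha$ proves (12).

Part (i) follows from (12) and Proposition 4.6. For part (ii), Lemma 4.4(ii) with $m=1$ gives $V\le C\ell^2T^{1-2b}$, and we substitute $\alpha=T^{b-1}$. ■

## V. Worst-Case Example

We now prove Theorem 3.3. Constants in this section depend only on $L$. Put $\zeta=e^{\mathrm i\phi}$ and $s=2\phi/\pi=1-2\beta\in(0,1)$. The instance makes the allocations travel along what is almost a level set of $F$.

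### A. A Curve with Few Frequencies

For a finite measure $\nu$ on $[-\pi,\pi]$, with $z=e^{-\mathrm i\omega}$, let
$$\Psi_\nu(k)=\int(1-z)z^{-k}d\nu.$$

*Lemma 5.1:* Let $m\in[1,T]$ be a power of two, and write $k_m=\min(|k|,m)$. There is a measure $\nu$ supported on at most $C\ell^5$ points, of mass at most $Cm^{1+s}$, such that $\int|1-z|^2d\nu\le C\ell^2$ and, for $0<|k|\le T$,
$$\operatorname{Re}\zeta\Psi_\nu(0)\ge m^s/8,\qquad|\Psi_\nu(0)|\le C\ell^2m^s,$$
$$\operatorname{Re}\zeta(\Psi_\nu(0)-\Psi_\nu(k))\ge k_m^s/8,\qquad|\Psi_\nu(0)-\Psi_\nu(k)|\le C\ell^2k_m^s.\qquad\square$$

*Proof:* We first construct a density. Define
$$\chi(\omega)=\frac{2\operatorname{Im}\big(\zeta(1-z)^{-s}\big)}{\sin2\phi}.$$
Since $|\arg(1-z)^{-s}|\le\phi$, we have $0\le\chi\le C|\omega|^{-s}$. Direct substitution gives $\zeta\chi(\omega)+\bar\zeta\chi(-\omega)=2(1-z)^{-s}$. Consequently, if $P\ge0$ is bounded and even, and $d\nu_0=\chi P\,d\omega/2\pi$, then $\operatorname{Re}\zeta\Psi_{\nu_0}(k)$ is the coefficient of $z^k$ in $(1-z)^{1-s}P$.

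Write $(1-z)^{1-s}=1-\sum_{j\ge1}a_jz^j$, where $a_j\ge0$. For the Poisson kernel $P_x=\sum_{j\in\mathbb Z}x^{|j|}z^j$, that coefficient is
$$x^{|k|}-\sum_ja_jx^{|k-j|}\le x^{|k|}(1-x)^{1-s},$$
with equality at $k=0$.

Take $P=\sum_l l\,P_{1-1/l}$, summed over $l=1,2,4,\dots,m$. The term $l$ contributes $l^s$ to $\operatorname{Re}\zeta\Psi_{\nu_0}(0)$. It contributes at least $l^s(1-(1-1/l)^{|k|})\ge0$ to the difference at lag $k$. Keeping $l=m$ in the first case and $l\in(k_m/2,k_m]$ in the second gives both lower bounds, with $1/4$ in place of $1/8$.

Since $lP_{1-1/l}\le C(|\omega|+1/l)^{-2}$, the mass of $\nu_0$ is at most $Cm^{1+s}$. For the weight $\varpi(\omega)=|\omega|(|\omega|+1/m)^s$, the same estimate gives
$$\Lambda:=\int\varpi\,d\nu_0\le C\ell\int\frac{d\omega}{|\omega|+1/m}\le C\ell^2.$$

Now draw $K$ independent frequencies $\omega_j$ from $\varpi\nu_0/\Lambda$, and set
$$\nu=\frac\Lambda K\sum_j\frac{\delta_{\omega_j}}{\varpi(\omega_j)}.$$
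Its expectation is $\nu_0$, and $\int\varpi\,d\nu=\Lambda$ always. The inequalities
$$|1-z|^2\le\pi\varpi,\qquad|1-z|\le m^s\varpi,\qquad|(1-z)(1-z^{-k})|\le2k_m^s\varpi$$
give all the upper bounds except the one on the mass. By Hoeffding's inequality, each of the $2T+1$ lower bounds fails with probability at most $\exp(-K/(512\Lambda^2))$. By Markov's inequality, the mass is at most twice its mean with probability at least $1/2$. Thus $K=\lceil C\ell^5\rceil$ suffices. ■

*Lemma 5.2:* For every $\omega_0\in(0,1]$ there are unit vectors $Z_0,Z_1,\dots$ in a complex space of dimension at most $C\ell^5$ with the following properties. They satisfy $\|Z_j-Z_{j+1}\|\le C\ell T^\beta\omega_0$. Moreover, whenever $|\zeta'-\zeta|\le c_1/\ell^2$ and $0<|k-j|\le T$,
$$\operatorname{Re}\zeta'\langle Z_j-Z_{j+1},Z_j\rangle\ge c\,\omega_0,\qquad\operatorname{Re}\zeta'\langle Z_j-Z_{j+1},Z_k-Z_j\rangle<0.\qquad\square$$

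*Proof:* Let $m$ be the largest power of two not exceeding $\min(T,1/\omega_0)$. With $\nu$ from Lemma 5.1, set
$$\nu'=\delta_{-\omega_0}+64\,\omega_0^2m^{1-s}\nu.$$
Its mass lies in $[1,C]$, and $\int|1-z|^2d\nu'\le C\ell^2T^{2\beta}\omega_0^2$.

The added atom contributes $\cos\phi-\cos(\phi+\omega_0)\ge c\,\omega_0$ to $\operatorname{Re}\zeta\Psi_{\nu'}(0)$. Also $|\Psi_{\nu'}(0)|\le C\ell^2\omega_0$, because $m\omega_0\le1$.

For $0<|k|\le T$, the contribution of that atom to $\Psi_{\nu'}(0)-\Psi_{\nu'}(k)$ has modulus at most
$$\omega_0\min(2,\omega_0|k|)\le4\omega_0^2k_m\le4\omega_0^2m^{1-s}k_m^s.$$
Hence $\operatorname{Re}\zeta(\Psi_{\nu'}(0)-\Psi_{\nu'}(k))\ge4\omega_0^2m^{1-s}k_m^s$, while the modulus of this difference is at most $C\ell^2$ times the same quantity. Both lower bounds therefore persist, up to a factor $1/2$, when $\zeta$ is replaced by $\zeta'$ and $c_1$ is small.

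Normalize $\nu'$ to mass one, and let $Z_j$ be the function $\omega\mapsto e^{\mathrm i\omega j}$ in $L^2(\nu')$. Then $\langle Z_j-Z_{j+1},Z_k\rangle=\Psi_{\nu'}(k-j)$, and the claims follow. ■

### B. Distributing the Curve among the Agents

The costs are separable, so each agent must see the phase $\phi$ individually.

*Lemma 5.3:* There are $v_i\in\mathbb C^2$ and a constant $\lambda>0$ such that the vectors $w_i=\sum_jL_{ij}v_j$ satisfy
$$\|v_i\|\le C\ell,\qquad\|w_i\|\le\tfrac14,\qquad\langle v_i,w_i\rangle=\lambda\zeta_i,\qquad|\zeta_i-\zeta|\le c_1/\ell^2.\qquad\square$$

*Proof:* Choose $\xi\in\mathbb C^N$ with $\xi^*L\xi=N\zeta$. The numbers $\zeta-\bar\xi_i(L\xi)_i$ sum to zero, so they equal $(Lu)_i$ for some $u\in\mathbb C^N$. Put $v_i=\sqrt\lambda\,(\xi_i,\ K+u_i/K)$ with $K>0$. Then
$$w_i=\sqrt\lambda\,\big((L\xi)_i,\ (Lu)_i/K\big),\qquad\langle v_i,w_i\rangle=\lambda\big(\zeta+\bar u_i(Lu)_i/K^2\big).$$
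Take $K=C\ell$ with $C$ large, and take $\lambda$ small. ■

### C. Proof of Theorem 3.3

*The trajectory.* Let $\tau$ be the first index with $\alpha^\tau<T^{-2}$, or $\tau=T$ if there is none. Set $\sigma_t=\alpha^t$ for $t<\tau$ and $\sigma_\tau=1$. Let $\varepsilon=c_2T^{-\beta}\ell^{-8}$, with $c_2$ small.

Assign $t\le\tau$ to class $k$ if $2^k\le\sigma_t<2^{k+1}$. At most $C\ell$ classes occur. Give class $k$ its own block of coordinates, carrying the curve of Lemma 5.2 with $\omega_0=2^k\varepsilon\le1$. Add one further coordinate, with unit vector $e_*$.

Let $Z^0$ have every curve at its initial point and last coordinate zero. Obtain $Z^{t+1}$ from $Z^t$ by advancing the curve of the class of $t$ by one position. Put $h_t=(Z^t-Z^{t+1})/\sigma_t$.

By Lemma 5.2, $\|h_t\|\le C\ell T^\beta\varepsilon$. With $\varepsilon'=c\varepsilon$, the same lemma gives, for all $t,t'\le\tau$,
$$\operatorname{Re}\zeta_i\langle h_t,Z^t\rangle\ge2\varepsilon',\qquad\operatorname{Re}\zeta_i\langle h_t,Z^{t'}-Z^t\rangle\le0.\tag{13}$$
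The last inequality is strict for $t'>t$, because the curve of the class of $t$ has then moved.

*The instance.* Define $\mathbf y_i(Z)=w_i\otimes(Z-Z^0)$, regarded as a real vector of dimension $S\le C\ell^6$. Since $\mathbf 1^\top L=\mathbf 0^\top$, these allocations sum to zero. Let $P_i(\mathbf x)$ be the maximum of the affine functions
$$\operatorname{Re}\langle v_i\otimes h_t,\mathbf x-\mathbf y_i(Z^t)\rangle-\eta t\quad(0\le t\le\tau),\qquad\varepsilon'\big(\operatorname{Re}\langle v_i\otimes e_*,\mathbf x\rangle-\lambda\big).$$
At $\mathbf y_i(Z^{t'})$, piece $t$ equals $\lambda\operatorname{Re}\zeta_i\langle h_t,Z^{t'}-Z^t\rangle-\eta t$, and the last piece equals $-\lambda\varepsilon'$. By (13), for small enough $\eta>0$, piece $t'$ is the unique maximizer at that point. In particular, $P_i(\mathbf 0)=0$.

All slopes have entries of modulus at most $C\ell^2T^\beta\varepsilon$, which is at most $1/(16S)$ for small $c_2$. Set
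$$X_i=[-1,1]^S,\qquad\mathbf g_i(\mathbf x)=\mathbf x,\qquad f_i(\mathbf x)=P_i(\mathbf x)-\frac{\mathbf 1^\top\mathbf x}{8S},\qquad M=1.$$
Each $f_i$ decreases in every coordinate, vanishes at $\mathbf 0$, and is $3/16$-Lipschitz in the maximum norm. The points $\mathbf x_i=-\mathbf 1$ are strictly feasible. Evaluating the Lagrangian there gives
$$N\|\boldsymbol\mu^\star\|_1\le\sum_if_i(-\mathbf 1)-f^\star\le3N/8.$$
The instance is therefore normalized.

*The iterates.* Any feasible pair in (2) has cost at least $f_i(\mathbf y_i+\rho_i\mathbf 1)+\rho_i\ge f_i(\mathbf y_i)$. Hence $p_i=f_i$ on the cube, whose interior contains every $\mathbf y_i(Z^t)$. The unique multiplier at $\mathbf y_i(Z^t)$ is thus $\mathbf 1/(8S)-v_i\otimes h_t$.

As $L\mathbf 1=\mathbf 0$, update (3) subtracts $\alpha^tw_i\otimes h_t$ from $\mathbf y_i^t$. By induction, $\mathbf y_i^t=\mathbf y_i(Z^t)$ for all $t\le\tau$.

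*The error.* The linear terms of the $f_i$ cancel on $\mathcal H$. The last affine piece therefore shows that $\sum_ip_i\ge-N\lambda\varepsilon'$ on $\operatorname{conv}\{\mathbf y^0,\dots,\mathbf y^\tau\}$.

The point $\mathbf x_i=\mathbf y_i(-e_*)$ is feasible for (1). There, (13) bounds every piece $t$ by $-2\lambda\varepsilon'$, and the last piece equals $-\lambda\varepsilon'(1+\operatorname{Re}\zeta_i)$. For large $T$ we have $\operatorname{Re}\zeta_i\ge\frac12\cos\phi$, so
$$f^\star\le-N\lambda\varepsilon'\big(1+\tfrac12\cos\phi\big).$$
Thus $F\ge c\varepsilon$ on that convex hull.

Any remaining step-sizes are below $T^{-2}$. So the later iterates stay within $C/T$ of $\mathbf y^\tau$, whatever multipliers are used. By Lemma 2.2, $F\ge c\varepsilon-C/T\ge c\varepsilon/2$ on the hull of all iterates. ■

## VI. Conclusions

On random balanced digraphs, Distributed Primal Decomposition with a horizon-tuned step-size keeps the rate $T^{-1/2}$, up to logarithms, for each fixed number of coupling constraints. This guarantee cannot be made polynomial in that number. On every fixed nonsymmetric balanced digraph, polylogarithmically many constraints lower the best exponent achievable with nonincreasing step-sizes in $[0,1]$ to $1/2-\phi/\pi$, and averaging does not repair the loss.

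Two questions remain open. One is to locate the transition between $S=(\log T)^\beta$ and $S=\log^6T$. The other is whether the lower bound holds for every random link model with a given nonsymmetric mean.

## References

[1] A. Camisa, F. Farina, I. Notarnicola, and G. Notarstefano, "Distributed constraint-coupled optimization over random time-varying graphs via primal decomposition and block subgradient approaches," in *IEEE Conference on Decision and Control*, 2019, pp. 6374–6379.

[2] A. Camisa, F. Farina, I. Notarnicola, and G. Notarstefano, "Distributed constraint-coupled optimization via primal decomposition over random time-varying graphs," *Automatica*, vol. 131, 2021. arXiv:2010.14489.

[3] I. Notarnicola and G. Notarstefano, "Constraint-coupled distributed optimization: a relaxation and duality approach," *IEEE Transactions on Control of Network Systems*, vol. 7, no. 1, 2020.

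[4] A. Cherukuri and J. Cortés, "Distributed generator coordination for initialization and anytime optimization in economic dispatch," *IEEE Transactions on Control of Network Systems*, vol. 2, no. 3, 2015.

[5] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Transactions on Automatic Control*, vol. 59, no. 3, 2014.

[6] Y.-U. Kim and H.-S. Ahn, "Distributed optimization with coupled constraints over time-varying digraph," arXiv:2604.10422, 2026.

[7] L. Qiu, D. Wang, X. Mao, and W. Chen, "On the phases of a semi-sectorial matrix," arXiv:2205.07607, 2022.

[8] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, no. 1, 1968.

[9] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes," in *International Conference on Machine Learning*, 2013.

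[10] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata*, vol. 38, 1991.

[11] A. Daniilidis, G. David, E. Durand-Cartagena, and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis*, vol. 25, 2015.

[12] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[13] D. P. Bertsekas, *Nonlinear Programming*. Athena Scientific, 1999.

[14] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, no. 4, 1994.
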